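# Bulk-Robust matroid bases of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract** The Bulk-Robust Minimum Matroid Basis problem asks for a cheapest set that spans a matroid after any one of $m$ listed interdiction sets is removed. We study instances of fixed width $k$, meaning that all interdiction sets have at most $k$ elements. We prove a dichotomy for minor-closed classes of matroids whose dividing line does not depend on $k$. Either the class expresses every Set Cover instance at width one, or it admits a randomized polynomial-time $O(\log\log m)$-approximation at every fixed width. In the second case the ratio is constant if the number of distinct costs is bounded. For classes representable over a fixed finite field, the first case occurs exactly when the class contains all matroids representable over the prime subfield, and a ratio of $(1-\epsilon)\ln m$ is then NP-hard to achieve, even with costs in $\{0,1\}$.

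## 1 Introduction

Adjiashvili, Stiller and Zenklusen [3] introduced the *Bulk-Robust Minimum Matroid Basis* problem. Its input is a matroid $M$ on a ground set $A$, costs $w:A\to\mathbb Z_{\ge0}$, and a list $\Omega=\{F_1,\dots,F_m\}$ of *interdiction sets*. The task is to solve

$$\min\{w(X): X\subseteq A,\ X\setminus F_i \text{ spans } M \text{ for all } i\in[m]\}.$$

They gave a logarithmic approximation algorithm and a reduction from Set Cover. For the analogous path problem they also studied the *width* $k=\max_i|F_i|$ of an instance.

This paper asks what width means for matroids. On which classes of matroids does a bound on the width remove the logarithmic barrier? Can a class be easy when one element fails, but as hard as Set Cover when two or ten fail together?

### 1.1 Motivation

The reduction in [3] uses a matroid of rank one, so with unbounded width even the simplest matroids are hard. Bounding the width alone does not help either, since width one is hard on transversal matroids [2]. Any improvement must use both restrictions.

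Larger widths also look quite different from width one. If single elements fail, one can buy a basis and then cover its fundamental cocircuits. If several elements fail together, the cocircuits to be covered can far outnumber the rank, and no single basis displays them all.

### 1.2 Contribution

The fundamental circuits of a basis define a set system on that basis. We call a minor-closed class *universal* if every finite set system arises in this way from one of its members. This property separates the two behaviors at all fixed widths.

**Complexity Results.** In a universal class, the natural relaxation has integrality gap $\Omega(\log m)$ at width one, with costs in $\{0,1\}$. If the class is also representable over a fixed finite field, a ratio of $(1-\epsilon)\ln m$ is NP-hard to achieve. These facts are simple.

**Algorithmic Results.** Our main result, Theorem 11, concerns any fixed non-universal minor-closed class and any fixed width. Given an independence oracle, a randomized polynomial-time algorithm finds a solution whose expected cost is $O(\log 2q)$ times the value of the relaxation, where

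$$q=\min\{\text{number of distinct costs},\ \log 2m\}.$$

The ratio is thus $O(\log\log m)$ for arbitrary costs. For costs in $\{0,1\}$ the dichotomy is sharp: the gap is either logarithmic at width one or bounded at each width. The hidden constants and the exponent of the running time depend on the class and on $k$. We do not know whether the factor $\log\log m$ is needed.

The theorem covers regular matroids, bicircular matroids, and every proper minor-closed class of binary matroids. It does not assume representability and uses no matroid structure theorem.

**Techniques.** The main step, Lemma 7, starts from a complicated family of constraints of width $k$. It produces a minor in which large parts of many of them are constraints of width one simultaneously. We then show that the absence of such families suffices for rounding.

### 1.3 Related work

The algorithm of [3] has ratio $O(\log r+\log m)$ in rank $r$. Wolsey's analysis [16] of the greedy algorithm, applied to the sum of the $m$ rank functions, gives $1+\ln m$. For graphs, Adjiashvili [1] obtained ratio $O(k^2)$ in the planar case, and Chekuri and Jain [7] obtained polylogarithmic ratios for general network design at fixed width.

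Adjiashvili, Hommelsheim and Mühlenthaler [2] considered width one under the name Flexible Matroid Basis. They asked about constant ratios for regular, binary and bicircular matroids. Exact parameterized algorithms appear in [4, 12]. We know of no earlier sublogarithmic ratio at width $k\ge2$ for regular matroids.

Campbell, Davies and Hickingbotham [5] showed that, in a proper minor-closed class of binary matroids, fundamental graphs without large bicliques have bounded average degree. Their proof assumes an announced structure theorem. They note that induced subdivisions with prescribed parities would also give the result, and they report a proof of this strengthening of the Kühn–Osthus theorem [11] by Hunter. Section 3.1 follows that route to a weighted statement, using the classical device of repeated breadth-first layering.

The epochs in Lemma 7 are inspired by the chronogram method of Fredman and Saks [9]. The repeated halving in Sect. 4.1 is the quasi-uniform sampling of Varadarajan [15] and Chan et al. [6]. Those papers assume bounds on union or shallow-cell complexity, which we replace by Lemma 9.

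### 1.4 Preliminaries and notation

We write $[b]=\{1,\dots,b\}$ and take $\log$ to base 2. Matroid terminology follows [13], and $r(X\mid Y)=r(X\cup Y)-r(Y)$. Instances are assumed to be feasible, with $m\ge 1$.

The *relaxation* minimizes $w\cdot x$ over vectors $x$ that, for each $F\in\Omega$, dominate a convex combination of bases disjoint from $F$. Its value is denoted by LP.

A *set system* consists of finitely many *points* and an indexed family of point sets, its *members*. Its *trace* on a set $U$ is obtained by intersecting every member with $U$.

Let $L$ be a basis of a matroid $N$. The *support* of an element $h\notin L$ is the intersection of its fundamental circuit with $L$. The supports form the *fundamental system* of $(N,L)$. We use three facts.

* **(F1)** Every induced subgraph of the incidence graph of a fundamental system belongs to a fundamental system of a minor. Indeed, contraction removes points and deletion removes members.
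* **(F2)** Duality transposes the fundamental system. Hence a class is universal if and only if the class of its duals is.
* **(F3)** Suppose that $h$ has support $\{e,f\}$ and no other support contains both points. Removing this member and identifying $e$ with $f$ gives a fundamental system of $N/h\setminus e$.

For (F3), note that any other fundamental circuit avoiding $e$ is also fundamental for the basis $L-e+h$, so it remains a circuit of $N/h$. The same holds with $f$ in place of $e$. Since $e$ and $f$ are parallel in $N/h$, we may substitute $f$ for $e$.

Section 2 treats universal classes. Section 3 describes the structure of the other classes, and Sect. 4 turns this structure into an algorithm. Section 5 lists open questions.

## 2 Complexity on universal classes

**Proposition 1** *Let $\mathcal M$ be universal. Every Set Cover instance with $m$ ground elements is equivalent to an instance of width one on a member of $\mathcal M$, with $m$ interdiction sets. The integrality gap is $\Omega(\log m)$, even for costs in $\{0,1\}$.*

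*Proof* Realize the instance as the fundamental system of $(M,B)$. Give $B$ cost zero, give every other element the cost of its set, and let $\Omega=\{\{b\}:b\in B\}$. We may assume that a solution $X$ contains $B$. Then $X-b$ spans exactly when $b$ lies in the support of an element of $X\setminus B$. So solutions correspond to covers of the same cost.

A fractional cover, extended by ones on $B$, is feasible for the relaxation, as the bases $B-b+h$ show. Finally, the nonzero vectors of $GF(2)^d$ have a fractional cover of size at most 2 by complements of hyperplanes, while an integral cover needs $d$ of them. □

To obtain hardness, we must construct the matroid efficiently. We use the following consequence of the Growth Rate Theorem [10]. If a minor-closed class omits some uniform matroid of rank two, then either its simple members of rank $r$ have $O(r^2)$ elements, or it contains all matroids representable over some finite field.

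**Corollary 2** *Let $\mathcal M$ be a minor-closed class of matroids representable over a fixed finite field of characteristic $p$. Then $\mathcal M$ is universal if and only if it contains all $GF(p)$-representable matroids. In that case, for every $\epsilon>0$, width one with costs in $\{0,1\}$ is NP-hard to approximate within $(1-\epsilon)\ln m$.*

*Proof* A universal class realizes the system of all nonempty subsets of $[r]$. It therefore has simple members of rank $r$ with $2^r-1$ elements, and so it contains all matroids over some finite field. This field has characteristic $p$, because its projective plane is representable in no other characteristic.

Conversely, the matrix $[I\mid P]$ over $GF(p)$ realizes the set system with incidence matrix $P$. Proposition 1 now transfers the NP-hardness of approximating unweighted Set Cover within $(1-\epsilon)\ln m$ [8]. □

A universal class also has at least $2^{n^2}$ members on the ground set $[2n]$. Bicircular matroids, with loops allowed, number only $2^{O(n\log n)}$, so they form a non-universal class.

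## 3 Structure of non-universal classes

We first define the property that the algorithm will use.

Let $u\ge2$. A *$u$-weighting* $z$ of a set system consists of a point set $U$ and positive weights on some members $R$ with $|R\cap U|=u$. We regard it as a weighted hypergraph with *edges* $R\cap U$. Let $|z|$ be its total weight. Let $\deg(a)$ and $\deg(a,b)$ be the weights of the edges containing $a$, and containing both $a$ and $b$. Put

$$\mu(a)=\max_{b\ne a}\deg(a,b),\qquad \mu(z)=\sum_{a\in U}\mu(a).$$

We call $z$ *$C$-diffuse* if $|z|>C\mu(z)$. Informally, one point of a random edge then does not allow us to guess another.

**Definition 3** A weighting has *at most $\sigma$ scales* if edges of total weight at least $|z|/2$ lie within a set of points on which $\lfloor\log\deg\rfloor$ takes at most $\sigma$ values. A set system is *$(u,c)$-tame* if, for every $\sigma\ge1$, each $u$-weighting $z$ with at most $\sigma$ scales satisfies $|z|\le(2\sigma)^c\mu(z)$.

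Tameness passes to traces and subfamilies.

### 3.1 Width one

**Lemma 4** *Let $H$ be a $(2^{3u^2}C+2u)$-diffuse $2u$-uniform weighted hypergraph. Its incidence graph has an induced subgraph $H'$ that is a $C$-diffuse $u$-uniform hypergraph with the following property. Any two points of $H'$ are joined by an induced path whose interior avoids $H'$ and is attached to $H'$ only by the first and last steps of the path.*

*Proof* Some component of $H$ satisfies the hypothesis, so assume that $H$ is connected. Fix a point, and let $\Lambda_i$ be the set of points at distance $2i$ from it in the incidence graph. Every edge $e$ lies in two consecutive layers, so we can fix a set $K_e\subseteq e$ of $u$ points in one layer.

For some layer $\Lambda=\Lambda_i$, the edges with $K_e\subseteq\Lambda$ weigh more than $(2^{3u^2}C+2u)\mu(\Lambda)$, where $\mu(\Lambda)=\sum_{v\in\Lambda}\mu(v)$. Since $u\ge2$, we have $i\ge1$.

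For each $v\in\Lambda$, choose an edge $f_v$ containing $v$ and a point $v^-\in\Lambda_{i-1}$. Call an edge *clean* if $K_e\subseteq\Lambda$ and it contains no $v\in\Lambda$ together with a second point of $f_v$. The last requirement excludes weight at most $2u\mu(\Lambda)$, and it excludes all the edges $f_v$.

Let $Z$ be a uniformly random set of points. A point $v\in\Lambda$ is *good* if $v^-\in Z$ and $f_v\cap\Lambda\cap Z=\{v\}$. A clean edge $e$ is *good* if $e\cap Z=K_e$ and all points of $K_e$ are good. These conditions prescribe the membership in $Z$ of at most $3u^2$ points. They are consistent, because $e\cap f_v=\{v\}$ and $v^-\notin\Lambda$ for all $v\in K_e$.

Hence, for some $Z$, the good edges weigh more than $C\mu(\Lambda)$. The good points and good edges induce a $C$-diffuse $u$-uniform hypergraph $H'$.

Let $Y$ consist of $Z\cap\Lambda_{i-1}$ and all nodes at distance at most $2i-3$ from the root. It is connected and has no neighbor in $H'$. If $v$ is good, then $f_v$ has a neighbor in $Y$, and its only neighbor in $H'$ is $v$. For good points $v\neq v'$, a shortest path inside $Y\cup\{v,v',f_v,f_{v'}\}$ is as required. □

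**Proposition 5** *For every non-universal minor-closed class $\mathcal N$ there are integers $u_0\ge2$ and $C_0\ge1$ such that no fundamental system in $\mathcal N$ has a $C_0$-diffuse $u_0$-weighting.*

*Proof* Let $\Sigma$ be a system that $\mathcal N$ does not realize, with points $[n]$ and members $Q_1,\dots,Q_g$. By (F1) we may enlarge it, so assume that $n\ge2$ and $Q_1=[n]$. Take $g$ disjoint stars, where star $a$ has the leaves $(a,j)$ for $j\in Q_a$. For each $j$, order the leaves with second coordinate $j$ and list the consecutive pairs.

We claim that, for each $t$, there are $u$ and $C$ such that every $C$-diffuse $u$-uniform hypergraph contains the following induced subgraph. It consists of the stars, with points as leaves, and of internally disjoint paths joining the first $t$ listed pairs.

For $t=0$, take $u=n$ and $C=gn$. It suffices to find $g$ disjoint edges. If they do not exist, fewer than $gn$ points meet all edges. Each point $a$ satisfies $\deg(a)\le\sum_{b\ne a}\deg(a,b)\le\mu(z)$, which contradicts diffuseness. For the inductive step, find the subgraph for $t-1$ inside the hypergraph $H'$ of Lemma 4, and add the path that the lemma provides.

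Let $u_0,C_0$ be the constants for the whole list. If a fundamental system had a $C_0$-diffuse $u_0$-weighting, then by (F1) the subgraph above would be a fundamental system in $\mathcal N$. The leaves with second coordinate $j$ lie on one path, which each star meets at most once. Repeated use of (F3) shrinks each such path to a point. The result is $\Sigma$, a contradiction. □

### 3.2 From width one to width $k$

Fix $\mathcal N$, $u_0$ and $C_0$ as in Proposition 5. Fix $k\ge1$, and put $s=ku_0$.

**Definition 6** Let $L$ be independent in a matroid $N$. A *tie* over $L$ is a pair $(R,W)$ with $R\subseteq L$, $W\cap L=\emptyset$ and $|W|\le k$, such that each $e\in R$ lies in the closure of $(R-e)\cup W$.

A circuit with at most $k$ elements outside $L$ gives a tie. If $U\subseteq L$, then $(R\cap U,W)$ is a tie over $U$ in $N/(L\setminus U)$.

We first consider ties whose points fall into $k$ blocks of very different frequencies. The idea is to contract random ties in $k$ epochs of growing length. The rank of $W$ over $R$ can drop at most $k-1$ times, so some epoch leaves it unchanged. The ties for which this happens can then be simplified without interfering with one another.

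**Lemma 7** *There is $\epsilon\in(0,1]$ for which no $N\in\mathcal N$ has an independent set $L$, a partition $L=L_1\cup\dots\cup L_k$, and a random tie $(R,W)$ over $L$ satisfying the following conditions.*

(a) *$|R\cap L_j|=s$ always holds, for every $j$.*

(b) *$\sum_{a\in L}\max_{b\ne a}\Pr[a,b\in R]\le\epsilon$.*

(c) *$|L_j|\cdot\Pr[e\in R]\le\epsilon$ whenever $e\in L_{j'}$ and $j'>j$.*

*Proof* Put $K=4k2^sC_0$ and $K'=1+Kk(s+1)$, and let
$$\epsilon=\min\{(Ks)^{-2},\ (2k^2K')^{-1}\}.$$
Suppose that such a random tie exists.

*Choosing an epoch.* Draw independent copies of the tie in $k$ epochs, with $K|L_j|$ copies in epoch $j$. Let $\Phi_0=\emptyset$, and let $\Phi_j$ consist of $\Phi_{j-1}$, $L_j$, and all elements of the ties in epoch $j$.

Draw one further copy $(R,W)$. The $k+1$ numbers $r(W\mid R\cup\Phi_j)$, for $0\le j\le k$, are nonincreasing. The first is at most $k-1$, since $R$ is independent and $R\cup W$ is dependent. Hence there is a fixed $j\in[k]$ for which the numbers with indices $j-1$ and $j$ agree with probability at least $1/k$.

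Add the further copy to epoch $j$. That epoch now has $n=K|L_j|+1$ copies $(R_i,W_i)$. Write $\Phi=\Phi_{j-1}$, and call $i$ *stable* if

$$r(W_i\mid R_i\cup\Phi)=r\Big(W_i\ \Big|\ R_i\cup\Phi\cup L_j\cup\bigcup_{i'\ne i}(R_{i'}\cup W_{i'})\Big).\tag{1}$$

By symmetry, each $i$ is stable with probability at least $1/k$.

Let $L^+=L_j\cup\dots\cup L_k$. As a function of $\Phi$, choose $Y\subseteq L^+$ with $|Y|\le|\Phi|$ such that $L^+\setminus Y$ is an independent set of $N/\Phi$. Since $|\Phi|\le K'\sum_{j'<j}|L_{j'}|$, condition (c) gives
$$\Pr[R_i\cap Y\ne\emptyset]\le kK'\epsilon\le\frac1{2k}.$$
Let $G$ be the set of stable indices $i$ with $R_i\cap Y=\emptyset$. Then

$$\mathbb E|G|\ge\frac n{2k}.\tag{2}$$

*Constructing a minor.* Fix an outcome. Put $X=L_j\setminus Y$ and $P=X\cup\bigcup_{i\in G}(R_i\cap L^+)$. The set $P$ is independent in $N/\Phi$. For $i\in G$, choose a minimal $B_i\subseteq W_i$ with $W_i\subseteq\mathrm{cl}(\Phi\cup R_i\cup B_i)$. Thus $|B_i|$ is the left side of (1).

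The set $\Psi_i=\Phi\cup P\cup\bigcup_{i'\in G-i}B_{i'}$ lies between the two conditioning sets in (1). Therefore
$$r(B_i\mid\Psi_i)=r(W_i\mid\Psi_i)=|B_i|.$$
It follows that $P$ and the sets $B_i$ are pairwise disjoint, and that their union is independent in $N/\Phi$. In particular, $X$ is independent in

$$N'=N\Big/\Big(\Phi\cup(P\setminus X)\cup\bigcup_{i\in G}B_i\Big).$$

Let $i\in G$ and $Q_i=R_i\cap L_j\subseteq X$. In $N'$, all uncontracted elements of $W_i$ are spanned by $Q_i$. Every $e\in Q_i$ lies in the support of one of them, with respect to $X$. Otherwise they would all be spanned by $Q_i-e$, and by the definition of a tie so would $e$.

Hence some $h_i\in W_i$ has a support $T_i\subseteq Q_i$ with $|T_i|\ge s/k=u_0$. The sets $T_i$ belong to the fundamental system of the restriction of $N'$ to $X\cup\{h_i:i\in G\}$.

A uniformly random subset of $X$ meets $T_i$ in exactly $u_0$ points with probability at least $2^{-s}$. Fix a subset for which this holds for at least $2^{-s}|G|$ indices, and let each such index contribute weight one. Proposition 5 gives

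$$|G|\le2^sC_0\sum_{a\in L_j}\hat\mu(a),\tag{3}$$

where $\hat\mu(a)=\max_{b\in L_j-a}n_{ab}$ and $n_{ab}=|\{i\in[n]:a,b\in R_i\}|$.

*Comparing the bounds.* Write $p_a=\Pr[a\in R]$, $p_{ab}=\Pr[a,b\in R]$ and $\mu_a=\max_{b\ne a}p_{ab}$. With $b$ ranging over $L_j-a$, we have $\hat\mu(a)\le1+\big(\sum_bn_{ab}(n_{ab}-1)\big)^{1/2}$ and

$$\mathbb E\sum_bn_{ab}(n_{ab}-1)\le n^2\sum_bp_{ab}^2\le n^2s\,\mu_ap_a.$$

Now $\sum_{a\in L_j}p_a=s$ and $\sum_a\mu_a\le\epsilon$. By the inequalities of Jensen and Cauchy–Schwarz, the sum in (3) has expectation at most $|L_j|+ns\sqrt\epsilon$. Thus

$$\mathbb E|G|\le\frac K{4k}\big(|L_j|+ns\sqrt\epsilon\big)<\frac n{2k},$$

contradicting (2). □

It remains to create the separation of frequencies required by (c). We do so by thinning the blocks at different rates.

**Theorem 8** *Let $u=ks$. There is $c=c(\mathcal N,k)$ such that, for any family of ties $(R_i,W_i)$ over an independent set $L$ of a matroid in $\mathcal N$, the sets $R_i$ form a $(u,c)$-tame system.*

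*Proof* Let $z$ be a $u$-weighting on $U\subseteq L$ with at most $\sigma$ scales, normalized so that $|z|=1$. After contracting $L\setminus U$, each edge comes with a tie.

List the points of each edge by nonincreasing degree, and cut the list into $k$ *blocks* of size $s$. The corresponding list of values $\lfloor\log\deg\rfloor$ is the *profile* of the edge. Some profile carries weight at least $\varphi=1/(2\sigma^u)$. Let its entry in position $js$ be $\log\tau_j$, and put $\tau_0=\infty$. Block $j$ of each edge with this profile lies in
$$V_j=\{e:\tau_j\le\deg(e)<2\tau_{j-1}\},$$
and $|V_j|\le u/\tau_j$. With $\epsilon$ from Lemma 7, set

$$\lambda=\frac{64ku^2}{\epsilon\varphi},\qquad p_j=\lambda^{j-k-1},\qquad\pi=(p_1\cdots p_k)^s.$$

We show that $\mu(z)\ge\epsilon\varphi\pi/(8u)$. This proves the theorem, since the right side is at least $(2\sigma)^{-c}$ for a suitable constant $c$.

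Suppose otherwise. The edges containing a point $e$ with $u\mu(e)>\pi\deg(e)$ weigh at most $u\mu(z)/\pi<\varphi/2$. Call the other edges with the chosen profile *candidates*. They weigh at least $\varphi/2$.

Independently give each point the label $j\in[k]$ with probability $p_j$, and no label with the remaining probability. Let $L_j$ be the set of points of $V_j$ labeled $j$. A candidate *survives* if, for every $j$, its block $j$ lies in $L_j$. This has probability $\pi$.

Condition on the survival of a candidate $R$, and let $e$ lie in its block $j\ge2$. The edges through $e$ and a second point of $R$ weigh at most $u\mu(e)\le\pi\deg(e)$. Any other candidate through $e$ survives with conditional probability at most $\pi/p_j$. Hence the surviving weight at $e$ has conditional expectation at most $4\tau_{j-1}\pi/p_j$.

Put $D_j=8u\tau_{j-1}\pi/p_j$, so that $D_2\ge\dots\ge D_k$. *Keep* a survivor if, for every $j\ge2$, each point of its block $j$ has surviving weight at most $D_j$. By Markov's inequality, a survivor is kept with probability at least $1/2$. The kept weight $\zeta$ thus satisfies $\mathbb E\zeta\ge\varphi\pi/4$. On the other hand,

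$$\mu(z)+\sum_{j<k}D_{j+1}\,\mathbb E|L_j|<\frac{\epsilon\varphi\pi}8+\frac{8ku^2\pi}\lambda=\frac{\epsilon\varphi\pi}4.$$

Some outcome therefore has $\mu(z)+\sum_{j<k}D_{j+1}|L_j|<\epsilon\zeta$. In this outcome, draw a kept edge with probability proportional to its weight. Its tie satisfies (a), (b) and (c), contradicting Lemma 7. □

## 4 An approximation algorithm for fixed width

### 4.1 Hitting sets of tame systems

In this subsection the system is $(u,c)$-tame, and constants may depend on $u$ and $c$. Its point set $V$ has positive costs $w$, and $\lfloor\log w\rfloor$ takes at most $q$ values. We first show that, after buying a cheap set, small members can be assembled from few pieces.

**Lemma 9** *There is a constant $\gamma$ with the following property. If all members have size at most $\ell$, where $\ell\ge2$, then one can compute in polynomial time*

(i) *a set $T$ with $w(T)\le2\ell^{-3}w(V)$, and*

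(ii) *a partition of every member disjoint from $T$ into fewer than $u$ pieces, each containing a designated center,*

*such that every point is the center of at most $(q\ell)^\gamma$ distinct pieces.*

*Proof* Order $V$ by nondecreasing cost. Let $D=(q\ell)^{\beta}$ for a large constant $\beta$, and let $\Delta=u^2\ell^3D$. Consider the linear program that minimizes
$$\Delta\sum_aw_ay_a+\sum_{a<b}w_ay_{ab}$$
over $y\ge0$, subject to
$$\sum_{a\in Q}y_a+\sum_{a,b\in Q,\ a<b}y_{ab}\ge1$$
for every set $Q$ of $u$ points contained in a member.

We claim that its value is at most $Dw(V)$. Otherwise duality gives weights on the sets $Q$, of total more than $Dw(V)$, with $\deg(a)\le\Delta w_a$ and $\deg(a,b)\le\min\{w_a,w_b\}$.

Fix a member $R_Q\supseteq Q$ for each $Q$. Put each point into $U$ independently with probability $1/\ell$. Then $R_Q\cap U=Q$ with probability at least $\ell^{-u}/3$. So some $u$-weighting $z$ obeys the same degree bounds and has $|z|>Dw(V)/(3\ell^u)\ge2w(V)$.

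Its edges through points with $\deg(a)<w_a$ weigh at most $w(V)$. All other points have $w_a\le\deg(a)\le\Delta w_a$. Thus $z$ has at most $q(\log\Delta+2)$ scales. Since $\mu(z)\le w(V)$, tameness gives
$$D<3\ell^u\big(2q(\log\Delta+2)\big)^c.$$
For large enough $\beta$ this fails for all $q\ge1$ and $\ell\ge2$, proving the claim.

Take an optimal $y$. Let $\Gamma$ be the acyclic digraph with an arc from $a$ to $b$ whenever $a<b$ and $y_{ab}\ge u^{-2}$. Let $T$ consist of the points with $y_a\ge u^{-2}$ and the points of out-degree more than $\Delta$. Each of these two sets costs at most $u^2Dw(V)/\Delta=\ell^{-3}w(V)$. Delete $T$ from $\Gamma$.

Let $R$ be a member disjoint from $T$. Every constraint has at most $u^2$ variables, so $\Gamma[R]$ has no $u$ pairwise nonadjacent points. In particular, it has fewer than $u$ sources $v_1,v_2,\dots$. Let $R(v)$ be the set reachable from $v$ in $\Gamma[R]$, including $v$. The pieces of $R$ are the sets $R(v_i)\setminus\bigcup_{i'<i}R(v_{i'})$, with centers $v_i$.

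It remains to count the pieces with center $v$. A shortest directed path in $\Gamma[R]$ is induced, so it has fewer than $2u$ points. Hence $R(v)$ is determined by the trace of $R$ on the set of points within $2u$ arcs of $v$. This set has size at most $(\Delta+1)^{2u}$.

The system has bounded VC-dimension. Indeed, if $d\ge u$ points are shattered, then unit weights on their $u$-subsets have one scale, and tameness yields $d-1\le2^cu^2$. By Sauer's lemma [14], a system of VC-dimension $d$ has at most $(n+1)^d$ traces on $n$ points. So there are $\Delta^{O(1)}$ possibilities for $R(v)$.

The part removed from $R(v)$ is closed under the arcs of $\Gamma[R(v)]$. It is therefore determined by its sources, of which there are fewer than $u$. This leaves at most $(\ell+1)^u$ further choices, and the bound follows. □

**Lemma 10** *Given a fractional hitting set $x\in[0,2]^V$, a randomized polynomial-time algorithm finds a hitting set of expected cost $O(\log2q)\,w\cdot x$.*

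*Proof* Let $n=|V|$, and give each point $v$ the multiplicity $t_v=\lfloor2nx_v\rfloor$. Every member has $t(R)\ge n$. We work in rounds. At the start of round $i$, every member not yet hit has $t(R)\ge\nu_i$, where $\nu_0=n$. Define

$$\eta(\ell)=2u\sqrt{(\gamma+3)\ln(q\ell)/\ell},$$

which is decreasing for $\ell\ge3$. Choose $\nu^*=O(\log2q)$ with $\nu^*\ge3$ and $\sum_{i\ge0}\eta(2^i\nu^*)\le1/2$.

If $\nu_i<\nu^*$, buy the support of $t$ and stop. Otherwise, for each value $\ell$ that occurs, apply Lemma 9 to the unhit members with $t(R)=\ell$, traced on the support of $t$. Buy the resulting sets $T$.

Obtain $t'$ by retaining each copy of each point independently with probability $1/2$. A piece $P$ belonging to the value $\ell$ *fails* if
$$t'(P)<\frac{t(P)}2-\frac{\ell\,\eta(\ell)}{2u}.$$
By Hoeffding's inequality, this has probability at most $(q\ell)^{-\gamma-3}$. Buy the centers of all failed pieces. The expected cost of the round is at most
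$$\sum_{\ell\ge\nu_i}3\ell^{-3}\,w\cdot t\le3\nu_i^{-2}\,w\cdot t.$$

A member that is still unhit has no failed piece, so $t'(R)\ge\ell(1-\eta(\ell))/2$. We continue with $t'$ and $\nu_{i+1}=\nu_i(1-\eta(\nu_i))/2$.

The numbers $\nu_i$ at least halve in each round. Hence the values $\eta(\nu_i)$ of the halving rounds sum to at most $1/2$, and $\nu_i\ge n2^{-i-1}>0$ throughout. In particular, the final purchase hits all remaining members. In round $i$ we have $\mathbb E[w\cdot t]\le2^{1-i}n\,w\cdot x\le4\nu_i\,w\cdot x$. The total expected cost is at most

$$\Big(4\nu^*+\sum_{i:\,\nu_i\ge\nu^*}\frac{12}{\nu_i}\Big)w\cdot x=O(\log2q)\,w\cdot x.\qquad\square$$

### 4.2 Bulk-Robust minimum matroid basis

We combine these results with the sequence of relaxations that [3] uses for paths.

**Theorem 11** *Fix a non-universal minor-closed class $\mathcal M$ and an integer $k\ge1$. For instances of width at most $k$ on matroids in $\mathcal M$, given by an independence oracle, a randomized polynomial-time algorithm returns a feasible solution of expected cost $O(\log2q)\cdot\mathrm{LP}$. Here $q$ is the smaller of $\log2m$ and the number of distinct costs.*

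*Proof* Let $\Omega_j$ consist of all subsets of interdiction sets that have at most $j$ elements. We construct sets $X_0\subseteq\dots\subseteq X_k$ such that $X_j\setminus F$ spans $M$ for every $F\in\Omega_j$. Let $X_0$ be a cheapest basis, which costs at most LP.

Given $X=X_{j-1}$, call $F\in\Omega_j$ *critical* if $X\setminus F$ does not span. For each $f\in F$, the set $X\setminus(F-f)$ does span. Hence a critical set $F$ lies in $X$, and $\mathrm{cl}(X\setminus F)$ is a hyperplane disjoint from $F$. The complementary cocircuit has the form $F\cup R_F$ with $R_F\subseteq A\setminus X$. Adding to $X$ any hitting set of the sets $R_F$ gives a valid $X_j$.

The set $A\setminus X$ is independent in $M^*$, and each $(R_F,F)$ is a tie over it. By (F2), Theorem 8 applies to the class of duals of $\mathcal M$. So the sets $R_F$ form a tame system, with $m'\le2^km$ members.

Every basis disjoint from $F$ meets $R_F$. Thus an optimal fractional hitting set $y$ has cost $\tau\le\mathrm{LP}$. For each member containing a point of cost at most $\tau/m'$, buy one such point. This costs at most $\tau$, and it hits all members if $\tau=0$.

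If $\tau>0$, the points of cost above $2\tau$ have total $y$-value at most $1/2$. Therefore $2y$, restricted to the points with cost in $(\tau/m',2\tau]$, fractionally hits the remaining members. On these points, the number of values of $\lfloor\log w\rfloor$ is at most $\log m'+3$ and at most the number of distinct costs. It is thus $O(q)$.

Lemma 10 completes the stage at expected cost $O(\log2q)\cdot\mathrm{LP}$. Summing over the $k$ stages proves the theorem. □

## 5 Conclusion and future work

In a minor-closed class of matroids, a logarithmic integrality gap at any fixed width forces one at width one. This happens exactly when the class is universal. Every other class admits ratio $O(\log\log m)$ at each fixed width, and a constant ratio when the number of distinct costs is bounded. Several questions remain.

* Is the ratio constant for arbitrary costs at every fixed width? The factor $\log\log m$ comes only from the choice of a common profile in Theorem 8, a step that is needed only for $k\ge2$.
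* The exponent of our running time grows with $k$. Can a comparable ratio be achieved in time $f(k)$ times a fixed polynomial?
* Corollary 2 assumes a finite field, whereas Proposition 1 gives an integrality gap for every universal class. Which other universal classes allow their Set Cover instances to be constructed efficiently?
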